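# The Price of the Gate: Worst-Case Throughput of Transit-Prioritized Max-Pressure Control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max-pressure control; Transit signal priority; Network stability; Worst-case throughput

## Abstract

Transit-MP (Tan et al., 2025) prioritizes transit by counting passengers upstream of a signal and vehicles downstream. It also contains a *gate*, which holds a movement whenever its pressure without occupancy is negative. We ask how much capacity this combination costs. Consider store-and-forward networks with unlimited storage, capped per-vehicle travel-time weights, acyclic routes of at most $L\ge2$ signals, and a common mean occupancy $p>1$. We prove that the fraction of capacity guaranteed over this class is exactly

$$\frac{p}{1+L(p-1)}.$$

This is 60% for $p=1.5$ and $L=3$, and it tends to zero as $L$ grows. The same loss is approached with uncapped travel times and finite storage, from suitable initial states. With capped weights and unlimited storage, deleting the gate restores the whole interior of the admissible demand region, under an explicit condition on weights and turning ratios. Our worst-case networks for that model satisfy the condition, so the gate is the cause of their instability.

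## 1. Introduction

Max-pressure (MP) control lets each intersection choose its phase from the queues on adjacent links. In a point-queue network, this local rule stabilizes every demand in the interior of the admissible region (Tassiulas and Ephremides, 1992; Varaiya, 2013). Many later controllers modify the pressure for a practical purpose while seeking to keep that property. Al Asif et al. (2026) give a recent review.

Two lines of research are relevant here. The first adds transit priority to MP. Xu et al. (2022) imposed priority through constraints and proved stability on a correspondingly constrained region. Ahmed et al. (2024) multiplied the pressure by upstream occupancy and analyzed an isolated intersection. Tan et al. (2025) proposed Transit-MP, in which occupancy enters the upstream term only. For the purposes of their analysis, they also set a movement's saturation flow to zero when its pressure without occupancy is negative. We call this rule the gate.

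Their stability proof follows the finite-storage framework of Li and Jabari (2019), and absorbs the upstream–downstream mismatch into a constant that grows with link storage. Zhu and Tan (2026) use a similar bounded-loss argument for composite pressures. Such arguments do not show what the mismatch does once queues are long.

The second line studies which weights preserve throughput in general queueing networks. Ross and Bambos (2009) allowed symmetric positive definite weight matrices with nonpositive off-diagonal entries in single-hop systems. Bramson et al. (2021) showed that dropping the downstream term can cause instability, and that weighting by inverse traffic intensities prevents it. Dimakis and Walrand (2006) studied how greedy scheduling can settle into an inefficient mixture of schedules. The weights in these studies are continuous in the queue lengths, whereas the gate makes a weight jump by an amount proportional to the queue. To our knowledge, *the capacity cost of gating an occupancy-weighted pressure has not been examined.*

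This study makes three contributions.

1. For acyclic point-queue networks with capped vehicle weights, we prove a throughput guarantee that allows unequal occupancies and unequal connected vehicle (CV) penetration rates (Theorem 1).
2. We show that the guarantee is exact in the worst case when occupancy is common, and also when occupancies lie in a given interval and routes do not split (Theorem 2 and Corollary 1). The common-occupancy loss also occurs with uncapped travel times and finite storage, from suitable initial states (Theorem 3).
3. In the point-queue model with capped weights, we show that the ungated controller is throughput optimal under a matrix condition that the networks of Theorem 2 satisfy (Theorem 4).

The loss has a simple mechanism. When consecutive queues are nearly equal, their gates open and close repeatedly, and even a barely open gate carries a large pressure. Movements that could share a green then claim it one at a time.

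## 2. Preliminaries

### 2.1 Network definition

Movements are indexed by $i$ in a finite set, and time by $t=0,1,\dots$. Let $Q_i(t)$ be the queue of movement $i$, and let $|Q|=\sum_iQ_i$. Storage is unlimited except in Section 3.4.

A feasible signal state $s$ is a binary vector, and it remains feasible if any green is turned red. With mean saturation flows $c_i$, let $\mathcal C$ be the set of service vectors $\sigma=(c_is_i)_i$. Each step proceeds as follows.

1. The controller chooses $\sigma(t)\in\mathcal C$.
2. Each green movement discharges the minimum of its queue and a random integer capacity of mean $c_i$.
3. Each vehicle discharged by $i$ independently joins $j$ with probability $R_{ij}$, and otherwise leaves.
4. External vehicles arrive, with mean vector $a$.

The vector of capacities and arrivals is bounded, identically distributed over time, and independent of the past. Its components may be dependent. The matrix $R$ has spectral radius less than one, and all entries of the flow vector $\lambda=(I-R^\top)^{-1}a$ are positive. If $\mu(t)$ is the expected discharge given the history $\mathcal F_t$, then

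$$\mathbb E[Q(t+1)-Q(t)\mid\mathcal F_t]=a-(I-R^\top)\mu(t).\tag{1}$$

The *load* is $\rho=\min\{r\ge0:\lambda\in r\operatorname{conv}\mathcal C\}$. The interior of the admissible region corresponds to $\rho<1$.

A *route* is a sequence of movements linked by positive entries of $R$. Routing is *acyclic* if no route repeats a movement. A two-way corridor without U-turns is an example.

### 2.2 Transit-MP

Transit-MP computes two sums over the CVs $v$ on each movement:

$$w_i^d=\sum_v\beta_v\tau_v,\qquad w_i^u=\sum_v\beta_vp_v\tau_v.$$

Here $\tau_v$ is normalized link travel time and $p_v\ge1$ is occupancy. The indicator $\beta_v$ excludes a transit vehicle until it has passed its station. Put

$$\hat y=w^u-Rw^d,\qquad \hat g=w^d-Rw^d.$$

The gate of $i$ is *open* if $\hat g_i\ge0$. In this notation, the rule in Eqs. (5)–(6) of Tan et al. (2025) is

$$\sigma(t)\in\arg\max\{\sigma\cdot\hat y(t):\ \sigma\in\mathcal C,\ \sigma_i=0\text{ whenever }\hat g_i(t)<0\}.\tag{2}$$

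As in their dynamics, a movement with zero saturation flow does not discharge. Section 3.4 also considers a gate that affects only the score.

Their analysis uses bounded per-vehicle weights. Except in Section 3.4, we enforce such a bound by capping $\tau_v$ at $\tau^{\max}$, and we describe the resulting states by

$$|w_i^d(t)-k_iQ_i(t)|\le\varepsilon(t),\qquad |w_i^u(t)-p_ik_iQ_i(t)|\le\varepsilon(t),\tag{3}$$

with constants $k_i>0$ and mean occupancies $p_i\ge1$.

To see what (3) covers, suppose that queues are first-in-first-out, occupancies are bounded, and $\beta_v=1$ after a bounded time on the link. All but boundedly many vehicles then have $\beta_v\tau_v=\tau^{\max}$. With full penetration and occupancy $p_i$, the error $\varepsilon$ is bounded.

More generally, suppose that the vehicles joining $i$ have long-run CV fraction $\pi_i>0$ and long-run mean CV occupancy $p_i$. Those present at time $t$ form a consecutive block among the first $O(t)$ arrivals. Hence (3) holds with $k_i=\pi_i\tau^{\max}$ and $\varepsilon(t)=o(t)$.

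Write $K=\operatorname{diag}(k_i)$ and $P=\operatorname{diag}(p_i)$. The error-free quantities are

$$w=KQ,\qquad g=(I-R)w,\qquad y=(P-R)w.$$

Each entry of $\hat g-g$ and $\hat y-y$ is at most $2\varepsilon$ in absolute value. Also,

$$y_i=g_i+(p_i-1)w_i\ \ge\ p_ig_i.\tag{4}$$

The term $(p_i-1)w_i$ is the jump in pressure when the gate opens.

## 3. Throughput of Transit-MP

### 3.1 Definitions and lemmas

Throughout, $B$ denotes a finite constant that may change between occurrences. It does not depend on time or on the initial queues.

**Definition 1 (Stabilization).** A controller *stabilizes* a network if both of the following hold from every initial state.

- If $\varepsilon(t)$ is bounded by a constant, then $\limsup_{T\to\infty}T^{-1}\sum_{t<T}\mathbb E|Q(t)|<\infty$ (strong stability).
- If $\varepsilon(t)=o(t)$ almost surely, then $Q(t)/t\to0$ almost surely (rate stability).

**Lemma 1 (Unused green).** *We have $0\le\mu\le\sigma$ and $\mu\cdot y\ge\sigma\cdot y-B$.*

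*Proof.* Discharge never exceeds capacity. Moreover, $\mu_i<\sigma_i$ only if $Q_i$ is below the largest possible capacity. In that case $y_i\le p_ik_iQ_i\le B$. ∎

**Lemma 2 (Martingale fluctuations).** *Let $X$ be a martingale with $X(0)=0$ and $\mathbb E\|X(t+1)-X(t)\|^2\le B$. For $n\ge1$,*

$$\Pr\big(\|X(t)\|>(n+t)^{2/3}\text{ for some }t\big)\le B\sum_{t\ge1}(n+t)^{-4/3}\le3Bn^{-1/3}.$$

This is a case of the Hájek–Rényi–Chow inequality (Chow, 1960). It implies that $X(t)=o(t)$ almost surely.

### 3.2 The guaranteed demand region

Assume acyclic routing. Let $\underline p_i$ be the least occupancy among the movements reachable from $i$, including $i$ itself. Define

$$H_i=1+\max_{\text{routes starting at }i}\ \sum_{j\in\text{route}}(p_j-1),\qquad \rho_0=\min_{i:\,a_i>0}\frac{\underline p_i}{H_i}.$$

**Theorem 1 (Throughput guarantee).** *In a point-queue network with acyclic routing and states satisfying (3), rule (2) stabilizes the network whenever $\rho<\rho_0$. This holds for any phases, saturation flows, weights $k_i$ and tie-breaking rule.*

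*Proof.* Let $V=\frac12\sum_iH_ik_iQ_i^2$ and $u_i=H_iw_i$. By (1) and bounded increments,

$$\mathbb E[\Delta V\mid\mathcal F_t]\le B+a\cdot u-\mu\cdot(I-R)u.\tag{5}$$

**First, we bound the service term.** Put $h_i=H_i-(p_i-1)$. Then $h_i\ge1$, and $h_i\ge H_j$ whenever $R_{ij}>0$. Consequently,

$$u_i-(Ru)_i\ge(p_i-1)w_i+h_ig_i=y_i+(h_i-1)g_i.$$

If $\mu_i>0$, the gate is open and $g_i\ge-2\varepsilon$. Lemma 1 therefore gives

$$\mu\cdot(I-R)u\ge\sigma\cdot\hat y-B(1+\varepsilon).$$

All gates in $J=\{i:g_i\ge2\varepsilon\}$ are open. Hence $\lambda/\rho$, with its entries outside $J$ set to zero, is a convex combination of vectors allowed in (2). Optimality of $\sigma$ gives $\sigma\cdot\hat y\ge\rho^{-1}\sum_{i\in J}\lambda_i\hat y_i$. Using (4), we obtain

$$\mu\cdot(I-R)u\ge\rho^{-1}\lambda\cdot Pg^+-B(1+\varepsilon).\tag{6}$$

**Next, we bound the arrival term.** The matrix $(I-R)^{-1}$ is nonnegative, and its $i$th row is supported on the movements reachable from $i$. Since $(I-R)^{-1}g^+\ge w$,

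$$\lambda\cdot Pg^+=a\cdot(I-R)^{-1}Pg^+\ge\sum_ia_i\underline p_iw_i\ge\rho_0\,a\cdot u.\tag{7}$$

The inequality $(I-R)^{-1}g^+\ge w$ and $\lambda>0$ also show that $\lambda\cdot Pg^+$ is at least a positive multiple of $|Q|$. Combining (5)–(7), for some $\delta>0$,

$$\mathbb E[\Delta V\mid\mathcal F_t]\le B(1+\varepsilon)-(\rho^{-1}-\rho_0^{-1})\,\lambda\cdot Pg^+\le B(1+\varepsilon)-\delta|Q|.$$

For bounded $\varepsilon$, taking expectations and summing proves strong stability.

For $\varepsilon(t)=o(t)$, the accumulated drift is at most $o(t^2)$. The martingale part of $V$ has increments $O(1+t)$, so it is $o(t^2)$ almost surely by the martingale strong law. Thus $V=o(t^2)$, which proves rate stability. ∎

### 3.3 Tightness of the guarantee

A *street network* consists of $m$ disjoint routes, called streets, each with $L$ movements. Vehicles enter at movement 1 and leave after movement $L$. Movements $1,\dots,L-1$ are *inner* movements, and movement $L$ is the *exit*. One controller selects one phase per step from a given list.

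Every street network has a *ring version* in which each street visits $L$ distinct intersections. Take $L$ copies of the network, and place the $i$th movements of copy $l$ at intersection $l+i\pmod L$. Each intersection contains one copy of every movement and uses the original list of phases. The load is unchanged.

Give the copies the same initial state and inputs, and give the intersections the same tie-breaking rule. By induction on time, each copy then follows the trajectory of the original network. It therefore suffices to analyze street networks.

**Theorem 2 (Matching instability).** *Let $L\ge2$, $p>1$ and $1\le p_0\le p$, and let*

$$\rho_1>\frac{p_0}{p_0+(L-1)(p-1)}.$$

*There is a point-queue street network with load below $\rho_1$, inner occupancy $p$, exit occupancy $p_0$, $K=I$ and $\varepsilon=0$, in which rule (2) started from empty queues satisfies*

$$\Pr\Big(\liminf_{t\to\infty}|Q(t)|/t>0\Big)>0.$$

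*All its random inputs are independent Bernoulli variables. The conclusion also holds for its ring version with common inputs and tie-breaking.*

The case $K=I$, $\varepsilon=0$ is capped Transit-MP with full penetration, no stations, one-step free-flow times and $\tau^{\max}=1$.

*Proof.* **First, we construct the network.** Choose positive numbers $\theta$ and $x$, and then an integer $q$, such that

$$\theta<\frac{(L-1)(p-1)}{p_0},\qquad \frac1{1+\theta}<x<\min\Big\{1,\frac1\theta\Big\},\qquad x\Big(1+\frac\theta q\Big)<\rho_1.\tag{8}$$

Take $G$ groups of $q$ streets, so that $m=qG$. The integer $G$ will be large. Put $c=\theta/((L-1)m)$, and note that $mc$ does not depend on $G$.

Inner movements have capacity one. Each exit has capacity one with probability $c$, and zero otherwise. Each street receives a vehicle with probability $xc$ per step.

One phase serves all exits. For each group and each $i<L$, an inner phase serves the $i$th movements of that group. The load is

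$$x+G(L-1)xc=x(1+\theta/q)<\rho_1.$$

**Next, we show that open inner gates take priority.** Consider one street over any time interval. Let $d_0$ count its arrivals and $d_i$ the discharges of movement $i$. For $i<L$, the gate value $g_i=Q_i-Q_{i+1}$ changes by

$$d_{i-1}+d_{i+1}-2d_i.\tag{9}$$

An inner movement discharges at most once per step, and only when $g_i\ge0$. Starting from empty queues, we therefore always have $g_i\ge-2$. If $N_j$ is the number of vehicles on street $j$, it follows that

$$Q_{j,1}\ge N_j/L-L,\qquad Q_{j,L}\le N_j/L+L.$$

If $i$ is the first open inner gate on street $j$, then $Q_{j,i}\ge Q_{j,1}$. Its pressure is thus at least $(p-1)(N_j/L-L)$. The exit phase has score at most $p_0mc(\max_jN_j/L+L)$, and $p_0mc<p-1$ by (8).

Call a state *balanced* if $\min_jN_j\ge N_0$ and $\max_jN_j\le(1+\delta)\min_jN_j$. For suitable $N_0$ and $\delta>0$, every balanced state has two properties:

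- If an inner gate is open, an inner phase is chosen and moves at least one vehicle.
- If no inner gate is open, all exits are nonempty and receive green.

For any $n\ge N_0$, the network reaches with positive probability a state in which every $N_j=n$ and all inner gates are closed. To see this, let every street receive $n$ consecutive arrivals while no exit succeeds. Then let no arrivals occur until the inner gates have closed, which takes at most $mn(L-1)$ steps. We restart time at this state and let $t^*$ be the first time that balance fails.

**We now show that inner greens are rarely shared.** Before $t^*$, time divides into *cycles*. A cycle consists of one exit step followed by inner steps until all inner gates are closed again. Since inputs are independent and identically distributed over time, we may drive each cycle by its own independent infinite input sequence.

An *event* is an arrival, or a successful exit in the first step of the cycle. Let $Y_s$ count the events in the first $s$ steps of the input sequence. It is a sum of independent Bernoulli variables, with mean $mc(1+xs)$.

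Suppose that a street has $e$ events in the first $s$ steps. We claim that each of its inner movements discharges at most $e$ times in the first $s+1$ steps of the cycle. All inner gates start closed, so by (9), gate $i$ is open only if $2d_i<d_{i-1}+d_{i+1}$. Before each of these steps we have $d_0,d_L\le e$. If the inner counts are also at most $e$, any movement that discharges has $d_i<e$ beforehand. The claim follows by induction.

A cycle that lasts more than $s$ steps therefore has $s\le(L-1)Y_s$. Define

$$\ell=\min\{s\ge1:s>(L-1)Y_s\}.$$

A completed cycle has at most $\ell$ steps and fewer than $\ell$ inner discharges.

Let $Z=\ell$ if some group has two or more events in the first $\ell$ steps of the input sequence, and let $Z=0$ otherwise. If $Z=0$, at most one street in each group moves, so each inner step moves exactly one vehicle. In either case, a completed cycle satisfies

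$$\#\{\text{inner steps}\}\ \ge\ \#\{\text{inner discharges}\}-Z.\tag{10}$$

For $u>0$, the Chernoff bound gives

$$\Pr(\ell>s)\le\exp\!\big(-us+mc(1+xs)(e^{u(L-1)}-1)\big).$$

Since $(L-1)mcx=\theta x<1$, a small $u$ makes this decay exponentially in $s$, uniformly in $G$. The probability that some group has two or more events within $s$ steps is at most $(mc)^2(1+xs)^2/(2G)$. Hence

$$\eta:=\mathbb EZ\le\frac{s(mc)^2(1+xs)^2}{2G}+\mathbb E[\ell\,\mathbf 1_{\ell>s}].$$

Choosing $s$ and then $G$ large makes $\eta$ arbitrarily small. Fix $G$ such that $c<1$, $\eta<1$ and $x(1+\theta-\eta)>1$.

**Finally, we show that the exits receive too little green.** Let $S(t)$ count exit steps before $t$. Let $A_j(t)$ and $D_j(t)$ count arrivals to and departures from street $j$, and put $r=n+t$.

The variables $Z$ of successive cycles are independent and identically distributed, with finite variance. By Lemma 2, with probability tending to one as $n\to\infty$, the following hold for all $j$ and all $t\le t^*$:

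$$|A_j-xct|\le r^{2/3},\qquad |D_j-cS|\le r^{2/3},\qquad \sum_{k\le S}Z_k\le\eta S+r^{2/3}.$$

We work on this event. The implied constants below do not depend on $n$ or $t$.

At the start of a cycle, every inner gate value is $-1$ or $-2$. Thus $Q_{j,i}=N_j/L+O(1)$. By conservation, movement $i$ of street $j$ has then discharged

$$D_j+\frac{L-i}{L}(A_j-D_j)+O(1)$$

vehicles since time zero. Summing over $i<L$ and over streets gives $\frac\theta2(xt+S)+O(r^{2/3})$ inner discharges. By (10),

$$t-S\ge\frac\theta2(xt+S)-\eta S-O(r^{2/3}).$$

Rearranging,

$$S(t)\le x't+O(r^{2/3}),\qquad x'=\frac{1-\theta x/2}{1+\theta/2-\eta}\in(0,x).\tag{11}$$

A cycle contains only one exit step, so (11) extends from cycle starts to every $t\le t^*$. For those times,

$$N_j(t)=n+c\,(xt-S(t))+O(r^{2/3})\ \ge\ n+c(x-x')t-O(r^{2/3}).$$

The main term $n+c(xt-S(t))$ is the same for all streets. For large $n$, it is at least a fixed positive multiple of $r$. The state is therefore balanced at every $t\le t^*$, which forces $t^*=\infty$. The last display now gives linear growth. ∎

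**Corollary 1 (Exact worst-case throughput).** *Let $p>1$ and $L\ge2$. Consider point-queue networks satisfying (3), with acyclic routes of at most $L$ movements. The largest threshold below which rule (2) stabilizes every load in every such network is:*

1. *$\rho^*(p,L)=\dfrac{p}{1+L(p-1)}$, if all mean occupancies equal $p$;*
2. *$\dfrac{p_0}{p_0+(L-1)(p-1)}$, if mean occupancies range over $[p_0,p]$ with $1\le p_0\le p$, and each row of $R$ has at most one positive entry.*

*Proof.* In the first case, $\underline p_i=p$ and $H_i\le1+L(p-1)$. In the second, all movements reachable from $i$ lie on one route, so $H_i\le\underline p_i+(L-1)(p-1)$. Theorem 1 gives both lower bounds, and Theorem 2 gives both upper bounds. ∎

### 3.4 Finite storage and uncapped travel times

We now remove the cap and give the links finite storage. Vehicles are served first-in-first-out. All are connected and have occupancy $p$. There are no stations, and free-flow times are equal. Up to a common factor, $w_i:=w_i^d$ is then the sum of the link ages of the vehicles on movement $i$, and $w_i^u=pw_i$. A vehicle has age one at the first decision after it enters a link.

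Each street has an unbounded source queue, which refills its first link at the end of every step.

**Theorem 3 (Loss with finite storage).** *Let $p>1$ and $L\ge2$, and let $m,b$ be positive integers with $(p-1)b>pm$. In this model, there are a ring of $L$ two-phase intersections and an initial state with the following property. Under rule (2), the source queues grow linearly for every constant demand, equal on all streets, whose load exceeds*

$$\frac{b+1}{b+m(L-1)}.\tag{12}$$

*The infimum of (12) over the allowed $m$ and $b$ is $\rho^*(p,L)$.*

*Proof.* We construct a street network and take its ring version. There are $m$ streets, with deterministic capacities $2b$ on inner movements and $2$ on exits. One phase serves all inner movements, and the other serves all exits. Load one corresponds to a demand of $2b/(b+1)$ per street.

**First, we prescribe a periodic schedule.** Each period has $b$ exit steps, and $b>m$. For each $j\le m$, insert $L-1$ steps immediately after the $j$th exit step. In these steps, movements $L-1,\dots,1$ of street $j$ discharge in turn.

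The period is $T=b+m(L-1)$, and every movement has flow $x=2b/T$. This is the fraction (12) of capacity.

Extend the schedule to all integer times and fix a street. Let $D_i(t)$ be the cumulative discharge of movement $i$ before step $t$, normalized by $D_i(0)=0$. For $i<L$, the periodic function $D_{i+1}-D_i$ attains its maximum exactly at the steps in which $i$ discharges. At all other steps, it is at least $2$ below that maximum.

**Next, we choose a state in which (2) follows the schedule.** Set $D_0=D_1$. Give link $i$ the cumulative arrival curve

$$A_i(t)=N+\gamma_i+D_{i-1}(t),$$

where $N$ is a large integer and the integers $\gamma_i$ will be chosen independently of $N$. These curves determine the initial vehicles and their ages. Give the first link storage $N+\gamma_1$, so that it is always full. Give the other links enough finite storage that they never fill.

The sum of the ages on link $i$ is

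$$w_i(t)=\sum_{s\le t}\big(A_i(s)-D_i(t)\big)^+.$$

Let $\phi_i$ be the mean of the periodic function $D_{i-1}(s)-xs$. Replacing this function by its mean changes the sum by $O(1)$. Indeed, complete periods cancel, and only boundedly many summands are near zero. Since $\sum_{u\ge0}(z-xu)^+=z^2/(2x)+z/2+O(1)$ for $z\ge0$,

$$w_i(t)=\frac{N^2}{2x}+\frac N2+\frac Nx\big(\gamma_i+\phi_i+xt-D_i(t)\big)+O(1),$$

uniformly in $t$. Thus, for $i<L$,

$$g_i(t)=\frac Nx\big[D_{i+1}(t)-D_i(t)+\gamma_i-\gamma_{i+1}+\phi_i-\phi_{i+1}\big]+O(1).$$

Choose the $\gamma_i$ successively so that the maximum of each bracket lies in $(0,1]$. All its other values are then at most $-1$. For large $N$, each inner gate is open exactly at its scheduled steps.

At those steps, the ratio of the inner score to the exit score tends to $(p-1)b/(pm)>1$ as $N\to\infty$. At all other steps, only the exit phase has a positive score. By induction, rule (2) follows the schedule as long as the sources can refill the first links.

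With long enough initial source queues and demand above $x$, they always can, and the source queues grow linearly.

Finally, (12) exceeds $\rho^*(p,L)$ for all allowed $m,b$. It tends to $\rho^*(p,L)$ when $b=\lfloor pm/(p-1)\rfloor+1$ and $m\to\infty$. ∎

Theorem 2 of Tan et al. (2025) states stability for every interior demand in a continuum model with finite storage. In bounding its term $\eta_2$, that proof assumes that a source queue is bounded whenever the source cannot discharge at saturation flow. This excludes a long queue behind a full link. Theorem 3 shows that, for store-and-forward dynamics, the conclusion fails without that assumption.

The example also adapts to a gate that changes only the score, so that every movement in the chosen phase may discharge. Add a side movement that leads out of the network, starts with one vehicle, receives one vehicle per step, and has a large saturation flow. Include it in the exit phase. For each inner movement, add a phase that serves just that movement and the side movement.

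The load does not increase. The side movement always has positive pressure, so at each inner step the appropriate new phase strictly beats the joint inner phase. The streets follow the same trajectory, and no chosen phase contains a closed gate.

## 4. Transit-MP without the gate

Define *ungated Transit-MP* by

$$\sigma(t)\in\arg\max_{\sigma\in\mathcal C}\ \sigma\cdot\hat y(t).\tag{13}$$

It still counts passengers upstream and vehicles downstream, and it uses the same local data. A movement stays red when its own pressure $\hat y_i$ is negative, so its effective weight $\hat y_i^+$ has no jump. Put

$$M=(P-R)K(I-R^\top).$$

**Theorem 4 (Full throughput without the gate).** *Consider a point-queue network satisfying (3), possibly with cyclic routing. If $z^\top Mz>0$ for all real $z\ne0$, then (13) stabilizes the network whenever $\rho<1$.*

*This matrix condition holds if all $p_i>1$ and*

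$$R^\top\nu\le\nu,\qquad\text{where }\nu_i=\frac1{(p_i-1)k_i}.\tag{14}$$

*It also holds for every network constructed in Theorem 2.*

The proof adapts the max-type Lyapunov function that Bramson et al. (2021) used for MaxWeight. A related argument appears for best-response dynamics in Hofbauer and Sandholm (2009).

*Proof.* **First, we verify the sufficient conditions.** Write

$$M=(I-R)K(I-R^\top)+(P-I)K(I-R^\top).$$

The first term is positive definite. Under (14), substitute $z_i=\nu_is_i$ in the quadratic form of the second term. It becomes

$$\sum_i\nu_is_i^2-\sum_{i,j}\nu_iR_{ij}s_is_j\ \ge\ \sum_i\nu_is_i^2-\frac12\sum_{i,j}\nu_iR_{ij}(s_i^2+s_j^2)\ \ge\ 0.$$

In Theorem 2 with $p_0>1$, the vector $\nu$ is nondecreasing along each street, so (14) holds. For $p_0=1$, the second quadratic form remains nonnegative by continuity.

**Next, we prove that large queues drain.** Put

$$\mathcal Z=\operatorname{conv}\mathcal C-\lambda,\qquad f(y)=\max_{z\in\mathcal Z}z\cdot y.$$

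The set $\operatorname{conv}\mathcal C$ contains the box $[0,\lambda/\rho]$. Hence $f(y)\ge\delta\|y\|$ for some $\delta>0$.

Let $z(t)=\mu(t)-\lambda\in\mathcal Z$. By (1), (13) and Lemma 1,

$$y(t)=y(0)-M\sum_{s<t}z(s)+X(t),\qquad z(t)\cdot y(t)\ge f(y(t))-B(1+\varepsilon(t)),\tag{15}$$

where $X$ is a martingale with bounded increments.

We claim that there is an integer $T$ with the following property. For any sequence of sample paths indexed by $n\to\infty$,

$$|Q(0)|\le n\ \text{ and }\ \max_{t\le Tn}\big(\|X(t)\|+\varepsilon(t)\big)=o(n)\quad\Longrightarrow\quad |Q(Tn)|=o(n).\tag{16}$$

Rescale time and space by $n$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $y$ and the cumulative sums of $z$ converge uniformly to Lipschitz functions. The limit satisfies $\dot{\bar y}=-M\bar z$, with $\bar z\in\mathcal Z$ almost everywhere. Averaging the inequality in (15) over short intervals gives $\bar z\cdot\bar y=f(\bar y)$ almost everywhere.

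Fix a time $s$ at which these identities hold and $f(\bar y)$ is differentiable. The function $u\mapsto f(\bar y(u))-\bar z(s)\cdot\bar y(u)$ is nonnegative and vanishes at $s$. Its derivative there is zero, so

$$\frac{d}{ds}f(\bar y)=-\bar z^\top M\bar z\le0.$$

When $\bar y\ne0$, the identity $\bar z\cdot\bar y=f(\bar y)$ gives $\|\bar z\|\ge\delta$. The derivative is then below a fixed negative constant. Since $f(\bar y(0))\le B$, we have $\bar y(T)=0$ for a fixed large $T$. The matrix $(P-R)K$ is invertible, so (16) follows.

**Finally, we deduce stability.** If $\varepsilon(t)=o(t)$, apply (16) along a single sample path. With bounded increments, this gives rate stability.

Suppose instead that $\varepsilon$ is bounded. Then (16), Lemma 2 and bounded increments give an integer $n_0\ge1$ such that

$$\mathbb E\big[|Q(t+Tn)|^2\mid\mathcal F_t\big]\le n^2/2\qquad\text{whenever }n\ge\max\{n_0,|Q(t)|\}.$$

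Set $t_0=0$, $m_k=\max\{n_0,|Q(t_k)|\}$ and $t_{k+1}=t_k+Tm_k$. Then $\mathbb Em_{k+1}^2\le n_0^2+\frac12\mathbb Em_k^2$, so $\sup_k\mathbb Em_k^2<\infty$.

The sum of $|Q(t)|$ over $t_k\le t<t_{k+1}$ is at most $Bm_k^2$. Since $t_k\ge k$,

$$\frac1k\sum_{t<k}\mathbb E|Q(t)|\le B\sup_j\mathbb Em_j^2<\infty.$$

This proves strong stability. ∎

If all $p_i>1$, condition (14) can always be arranged by multiplying both states of each movement by a suitable constant. One choice is $\nu=(I-R^\top)^{-1}\mathbf 1$. It requires turning ratios, mean occupancies and penetration rates, but no demand estimate.

## 5. Numerical examples

Table 1 evaluates the threshold in Corollary 1. These values are worst cases over networks. Our constructions approach them by using many compatible movements and very unequal saturation flows, so they do not predict the performance of a particular corridor.

**Table 1.** Guaranteed fraction of capacity, $\rho^*(p,L)$.

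| Mean occupancy $p$ | $L=2$ | $L=3$ | $L=5$ | $L=10$ |
|---|---|---|---|---|
| 1.2 | 0.857 | 0.750 | 0.600 | 0.400 |
| 1.5 | 0.750 | 0.600 | 0.429 | 0.250 |
| 3.0 | 0.600 | 0.429 | 0.273 | 0.143 |

Small networks already lose capacity. Theorem 3 with $p=1.5$, $L=3$, $m=1$ and $b=4$ has three intersections with three movements each. It serves only $5/6$ of capacity.

A point-queue example can also be checked by hand. Take two intersections joined by two streets in each direction, with $p=2$, $K=I$ and $\varepsilon=0$. At each intersection, one phase serves the two entering movements, at 41 vehicles per step each. The other serves the two exits, at 10 vehicles per step each. Every street receives 7 vehicles per step, so the load is $7/41+7/10\approx0.871$.

Start both directions in the same state, with long and nearly equal queues and the gate values shown at step 0 of Table 2. One open entry gate has score about $41Q$, which beats the exit score of about $40Q$. A gate value changes by $-75$ when its street is served, by $+7$ when the parallel street is served, and by $+17$ in an exit step.

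**Table 2.** A six-step pattern that repeats forever.

| Step | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Gate of street 1 | 1 | −74 | −57 | −40 | −33 | −16 |
| Gate of street 2 | −40 | −33 | −16 | 1 | −74 | −57 |
| Green | entry 1 | exits | exits | entry 2 | exits | exits |

The two entries could share one step, but they use two. Each street receives 42 vehicles per period and releases 40. By Theorem 4, deleting the gate stabilizes this network at every load below one.

## 6. Conclusion and Future Work

For point-queue networks with capped weights, common mean occupancy $p>1$ and acyclic routes of at most $L\ge2$ signals, Transit-MP guarantees exactly the fraction $p/(1+L(p-1))$ of capacity. The loss needs neither buses nor missing observations: assigning every private car the same occupancy above one is enough. From suitable initial states, it also occurs with uncapped travel times and finite storage. In the capped point-queue model, deleting the gate restores full throughput under condition (14) and keeps the occupancy weighting.

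Three questions remain open. The first is the exact guarantee when the number of movements per phase and the ratios of saturation flows are bounded. The second is the guarantee of the gated rule under cyclic routing. The third concerns spillback. The ungated rule may feed a downstream link whose state is up to $p_i$ times its own, and Theorem 4 does not determine how much storage it then needs.
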